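\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sqn}[1]{\left\|#1\right\|^2}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\alg}[1]{\textsf{#1}}
\DeclareMathOperator{\Avg}{Avg}

\title{A Local Pass Is an Inexact Gradient:\\ A Short Analysis of Server-Side Stepsizes\\ in Federated Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorems of Malinovsky, Mishchenko and Richt\'arik for \alg{Nastya}, a variant of Federated Averaging with shuffled local passes, client sampling and a server stepsize. For convex losses, we show that the direction computed in one round satisfies the usual inequality for the gradient of a smooth convex function, up to an error that does not depend on the current model. This holds for every cohort and every ordering of the data, and the textbook analysis of SGD then applies. We recover the strongly convex, convex and non-convex theorems, each with smaller constants. In the first two regimes we also allow larger stepsizes and cover the Shuffle-Once option, which the original argument does not reach. In the non-convex regime, we show by example that the bound requires reshuffling.
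\end{abstract}

\section{Introduction}

Many machine learning models are trained on data that stays on the devices that produced it. The methods used for this combine several heuristics, and their analyses tend to grow with each heuristic added. Short proofs are valuable here, because they are easier to check and to adapt to the next method.

\subsection{Federated learning}

In Federated Averaging \citep{mcmahan}, a server repeatedly asks some of its clients to improve the current model on their own data, and then combines their answers. \citet{nastya} analyzed a version, called \alg{Nastya}, in which the clients are sampled, each of them makes one shuffled pass over its data, and the server rescales the averaged update. Their main result, stated as three theorems for three classes of objectives, is that the server may take steps of order $1/L$ while the error caused by local training is quadratic in the client stepsize. This is the result we reprove.

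\subsection{Problem formulation}

With $M$ clients holding $n$ data points each, the task is
\[
\min_{x\in\R^d} f(x),\qquad f=\frac1M\sum_{m=1}^M f_m,\qquad f_m=\frac1n\sum_{i=1}^n f_m^i .
\]
For a set $S$ of clients we write $f_S=\frac1{|S|}\sum_{m\in S}f_m$.

\subsection{Ingredients of existing analyses}

{\bf Client drift.} The proof of \citet{nastya} follows a pattern familiar from \citet{scaffold}. In the convex regimes, it bounds the inner product and the squared norm of the update separately, in terms of the drift of the local iterates from the server model $x_t$. It then bounds the drift in terms of itself and of the gradient variance at $x_t$, solves this inequality, and transfers the variance from $x_t$ to the minimizer $x_*$. The drift bound treats the permutations as uniform given $x_t$, which is justified only if they are redrawn in every round.

{\bf Data shuffling.} The work closest to ours in technique is the convex analysis of single-node Random Reshuffling by \citet{rr}, refined by \citet{cai}. From it we take the idea of comparing the gradients along a pass with the gradients at $x_*$, and paying for the difference with a term supplied by convexity and smoothness. That analysis has no server stepsize. It also evaluates the losses at $x_{t+1}$, which in our setting is correlated with the sampled clients. We evaluate them at $x_t$, and let the same term pay for the server step as well.

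{\bf Inexact gradients.} Describing an approximate gradient by the inequalities it satisfies up to an additive error is the viewpoint of \citet{devolder}. In federated learning, \citet{wang} use co-coercivity of the update formed by local full-gradient steps on strongly convex clients. The \alg{SGD} arguments that finish our proofs are standard; see \citet{gower} and \citet{khaled}.

{\bf Further developments.} \alg{Nastya} has been extended to compressed communication \citep{sadiev} and generalized smoothness \citep{demidovich}, and is the subject of Chapter~5 of \citet{thesis}. \citet{fedshuffle} independently analyzed a related method, assuming in the strongly convex regime that every loss is strongly convex. See \citet{survey} for a recent survey. We are not aware of an earlier simplification of the three theorems.

\section{Summary of Contributions}

\begin{quote}
Our aim is to reduce the analysis of \alg{Nastya} to that of \alg{SGD} by a single deterministic estimate.
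\end{quote}

$\bullet$ {\bf A shorter proof.} Apart from textbook inequalities, we use only the variance of a sample drawn without replacement (Lemma~\ref{lem:sampling}) and one estimate for a round (Lemma~\ref{lem:round}). Both are proved here in a few lines. Table~\ref{tab:proofs} lists the steps that disappear.

$\bullet$ {\bf No loss in strength.} Theorems~\ref{thm:sc}--\ref{thm:nc} imply the bounds of the theorems with the same numbers in \citet{nastya}; see Table~\ref{tab:constants}. Their separate fourth theorem, on small server stepsizes, is outside our scope.

$\bullet$ {\bf Shuffle-Once.} The original theorems are stated for both shuffling options. We prove the first two for both options by the same argument. We prove the third for Random-Reshuffling and show that it is false for Shuffle-Once (Proposition~\ref{prop:so}).

\begin{table}[h]
\centering
\caption{What the two proofs use. The first four rows concern Theorems~\ref{thm:sc} and~\ref{thm:c}.}
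\label{tab:proofs}
\begin{tabular}{lcc}
\toprule
 & \citet{nastya} & This paper\\
\midrule
Separate lemma for the norm of the update & yes & no\\
Solving a self-referential drift inequality & yes & no\\
Transfer of the variance from $x_t$ to $x_*$ & yes & no\\
Permutations independent of $x_t$ & yes & no\\
\midrule
Lemmas for Theorems~\ref{thm:sc} and~\ref{thm:c} & 4 & 2\\
Additional lemmas for Theorem~\ref{thm:nc} & 3 & 0\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Convexity and smoothness}

We call $\phi$ \emph{$L$-smooth} if $\nabla\phi$ is $L$-Lipschitz, and \emph{$\mu$-strongly convex} if $\mu>0$ and $\phi-\frac\mu2\sqn{\cdot}$ is convex.

\begin{assumption}\label{as:main}
Every $f_m^i$ is $L$-smooth and bounded below. In the convex regimes, $f$ has a minimizer $x_*$.
\end{assumption}

We put $f_*=\inf f$.

\subsection{Measures of data heterogeneity}

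\begin{definition}[Gradient heterogeneity]
For $z\in\R^d$, let
\[
\sigma^2(z)=\frac1M\sum_{m=1}^M\sqn{\nabla f_m(z)},\qquad
\tau^2(z)=\frac1{Mn}\sum_{m=1}^M\sum_{i=1}^n\sqn{\nabla f_m^i(z)}.
\]
In the convex regimes, let $\sigma_*^2=\sigma^2(x_*)$ and $\Sigma_*^2=\tau^2(x_*)+n\sigma_*^2$.
\end{definition}

\begin{definition}[Functional heterogeneity]
Let
\[
\Delta_*=f_*-\frac1M\sum_{m=1}^M\inf f_m,\qquad
\bar\Delta_*=f_*-\frac1{Mn}\sum_{m=1}^M\sum_{i=1}^n\inf f_m^i,\qquad
D_*^2=\bar\Delta_*+n\Delta_* .
\]
All three are nonnegative.
\end{definition}

In the notation of \citet{nastya}, $\tau^2(x_*)=\frac1M\sum_m\sigma_{*,m}^2$ and $\bar\Delta_*=\frac1M\sum_m\Delta_{*,m}$, so $\Sigma_*^2$ and $D_*^2$ are their constants. These quantities enter through the following classical fact, also used by \citet{rr}.

\begin{lemma}[Sampling without replacement]\label{lem:sampling}
Let $X_1,\dots,X_N\in\R^d$ have mean $\bar X$, and let $\pi$ be a uniformly random permutation of $\{1,\dots,N\}$. For $0\le k\le N$,
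\[
\E\Big\|\sum_{j=1}^kX_{\pi_j}\Big\|^2\le k^2\|\bar X\|^2+\frac{k(N-k)}{\max\{N-1,1\}}\cdot\frac1N\sum_{j=1}^N\sqn{X_j}.
\]
\end{lemma}

\section{The \alg{Nastya} Algorithm}

The inputs are a model $x_0$, a client stepsize $\gamma>0$, a server stepsize $\eta>0$ and a cohort size $C\in\{1,\dots,M\}$. Client $m$ orders its data by a uniformly random permutation $(\pi_m^0,\dots,\pi_m^{n-1})$. It is drawn before the first round and kept (\emph{Shuffle-Once}), or drawn independently in each round (\emph{Random-Reshuffling}). Round $t=0,1,\dots$ has three steps.
\begin{enumerate}
\item The server draws a uniformly random set $S_t$ of $C$ clients, independently of the permutations and of the other cohorts.
\item Each $m\in S_t$ starts from $x_{t,m}^0=x_t$ and computes
\[
x_{t,m}^{i+1}=x_{t,m}^i-\gamma\nabla f_m^{\pi_m^i}(x_{t,m}^i),\qquad i=0,\dots,n-1.
\]
\item The server sets
\[
g_t=\frac1C\sum_{m\in S_t}\frac{x_t-x_{t,m}^n}{\gamma n},\qquad x_{t+1}=x_t-\eta g_t.
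\]
\end{enumerate}

\section{Warm-up: What \alg{SGD} Needs From a Gradient}

If $n=1$, then $g_t=\nabla f_{S_t}(x_t)$ and the method is minibatch \alg{SGD}. Its convex analysis needs only one property of $g_t$:
\[
\ip{g_t}{x_t-x_*}\ge f_{S_t}(x_t)-f_{S_t}(x_*)+\frac1{2L}\sqn{g_t-\nabla f_{S_t}(x_*)}.
\]
When we expand $\sqn{x_t-\eta g_t-x_*}$, the function values give the progress. The last term absorbs $\eta^2\sqn{g_t}$, up to the noise at $x_*$.

Lemma~\ref{lem:round} says that for any $n$ this property survives, with $\frac3{8L}$ in place of $\frac1{2L}$ and with an additive error of order $\gamma^2$. The error involves only partial sums of the fixed vectors $\nabla f_m^i(x_*)$. We can therefore take its expectation without knowing how $x_t$ depends on the permutations.

\section{Theory}

All three theorems use the same stepsize conditions and the same sampling factor:
\begin{equation}\label{eq:steps}
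\gamma\le\frac1{2nL},\qquad \eta\le\frac1{4L},\qquad p=\frac{M-C}{C\max\{M-1,1\}}.
\end{equation}
The complete proofs are in Appendices~\ref{app:facts} and~\ref{app:proofs}.

\begin{theorem}[Strongly convex regime]\label{thm:sc}
Suppose that Assumption~\ref{as:main} and \eqref{eq:steps} hold, all $f_m^i$ are convex, and $f$ is $\mu$-strongly convex. With either shuffling option,
\[
\E\sqn{x_T-x_*}\le(1-\eta\mu)^T\sqn{x_0-x_*}+\frac{\gamma^2nL}{\mu}\Sigma_*^2+\frac{2\eta}{\mu}p\sigma_*^2 .
\]
\end{theorem}

\subsection{Convex regime}

\begin{theorem}\label{thm:c}
Suppose that Assumption~\ref{as:main} and \eqref{eq:steps} hold and all $f_m^i$ are convex. With either shuffling option, the average $\hat x_T=\frac1T\sum_{t=1}^Tx_t$ satisfies
\[
\E f(\hat x_T)-f_*\le\frac{\sqn{x_0-x_*}}{2\eta T}+\gamma^2nL\Sigma_*^2+2\eta p\sigma_*^2 .
\]
\end{theorem}

\subsection{Non-convex regime}

\begin{theorem}\label{thm:nc}
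Suppose that Assumption~\ref{as:main} and \eqref{eq:steps} hold, and write $\delta_0=f(x_0)-f_*$. With Random-Reshuffling,
\[
\min_{0\le t<T}\E\sqn{\nabla f(x_t)}\le
\frac{4\left(1+2L^2\eta^2p+\frac43\eta\gamma^2n^2L^3\right)^T}{\eta T}\delta_0
+\frac{16}3\gamma^2nL^3D_*^2+8L^2\eta p\Delta_* .
\]
\end{theorem}

{\bf Comparison with the original statements.} Table~\ref{tab:constants} lists the constants that change. The original condition $\gamma n\le\eta\le\frac1{16L}$ implies \eqref{eq:steps}, and so does its relaxation to $\frac1{8L}$ under full participation. We need no relation between the two stepsizes.

\begin{table}[h]
\centering
\caption{Constants in the theorem statements. All other constants agree.}
\label{tab:constants}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
\toprule
Theorem & Quantity & \citet{nastya} & This paper\\
\midrule
\ref{thm:sc}, \ref{thm:c} & stepsizes & $\gamma n\le\eta\le\frac1{16L}$ & $\gamma n\le\frac1{2L}$, $\eta\le\frac1{4L}$\\
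\ref{thm:sc} & contraction factor & $1-\eta\mu/2$ & $1-\eta\mu$\\
\ref{thm:sc} & factors in the last two terms & $5,\ 8$ & $1,\ 2$\\
\ref{thm:c} & factors in the three terms & $\frac52,\ 7,\ 10$ & $\frac12,\ 1,\ 2$\\
\ref{thm:nc} & factors in the two $\gamma^2$ terms & $\frac32,\ 6$ & $\frac43,\ \frac{16}3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Limits of Shuffling Once}

Without convexity, we compare the local gradients with those at $x_t$, so the permutations must be fresh. No proof can avoid this restriction: a method that reuses its permutation may be blocked by a point at which that particular order is bad.

\begin{proposition}\label{prop:so}
With Shuffle-Once, the bound of Theorem~\ref{thm:nc} fails on an instance with $M=d=1$ that satisfies Assumption~\ref{as:main} and \eqref{eq:steps}. It still fails with the original constants $\frac32$ and $6$ in place of $\frac43$ and $\frac{16}3$.
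\end{proposition}

The example is given in Appendix~\ref{app:so}. The proofs of the theorems do not use it.

\appendix
\part*{Appendix}

\section{Basic Facts and Notation}\label{app:facts}

\subsection{Basic facts}

We use $\sqn{a+b}\le2\sqn a+2\sqn b$, Jensen's inequality, and two properties of an $L$-smooth function $\phi$ \citep[Lemma~1.2.3 and Theorem~2.1.5]{nesterov}. For all $x,y,z\in\R^d$,
\begin{align}
\phi(x)&\le\phi(y)+\ip{\nabla\phi(y)}{x-y}+\tfrac L2\sqn{x-y},\label{eq:upper}\\
\phi(z)&\ge\phi(y)+\ip{\nabla\phi(y)}{z-y}+\tfrac1{2L}\sqn{\nabla\phi(y)-\nabla\phi(z)}\quad\text{if $\phi$ is convex.}\label{eq:lower}
\end{align}
Minimizing \eqref{eq:upper} over $x$ gives
\begin{equation}\label{eq:grad}
\sqn{\nabla\phi(y)}\le2L(\phi(y)-\inf\phi).
\end{equation}

\subsection{Notation}

Within round $t$, write $h_m^i=f_m^{\pi_m^i}$, and let $\Avg$ denote the average over the $Cn$ pairs $(m,i)$ with $m\in S_t$ and $0\le i<n$. A pass visits each data point once, so
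\[
f_{S_t}=\Avg h_m^i,\qquad g_t=\Avg\nabla h_m^i(x_{t,m}^i).
\]
We measure the effect of the ordering at a point $z$ by
\[
P_t(z)=\Avg\Big\|\sum_{j<i}\nabla h_m^j(z)\Big\|^2 .
\]
Finally, $r_t=\E\sqn{x_t-x_*}$ and $\delta_t=\E f(x_t)-f_*$.

\subsection{Sampling without replacement}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
The case $N=1$ is trivial. Otherwise, let $Y_j=X_{\pi_j}-\bar X$. Then $\E Y_j=0$ and $v:=\E\sqn{Y_j}\le\frac1N\sum_l\sqn{X_l}$. By symmetry, $\E\ip{Y_i}{Y_j}$ has the same value for all $i\ne j$. Since $\sum_{j=1}^NY_j=0$, that value is $-v/(N-1)$. The left side of the claim therefore equals
\[
k^2\|\bar X\|^2+kv-\frac{k(k-1)}{N-1}v=k^2\|\bar X\|^2+\frac{k(N-k)}{N-1}v.\qedhere
\]
\end{proof}

Fix a deterministic $z$. Applying the lemma to the cohort ($N=M$, $k=C$) and to the partial sums in $P_t$ ($N=n$, $k=i$) gives, under either shuffling option,
\begin{equation}\label{eq:moments}
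\E\sqn{\nabla f_{S_t}(z)}\le\sqn{\nabla f(z)}+p\sigma^2(z),\qquad
\E P_t(z)\le\frac n3\big((n-1)\sigma^2(z)+\tau^2(z)\big).
\end{equation}
For the second bound, note that $P_t=0$ if $n=1$. If $n\ge2$, the averages of $i^2$ and $\frac{i(n-i)}{n-1}$ over $0\le i<n$ are $\frac{(n-1)(2n-1)}6\le\frac{n(n-1)}3$ and $\frac{n+1}6\le\frac n3$.

\section{Large Server Stepsize}\label{app:proofs}

\subsection{One round as an inexact gradient}

\begin{lemma}\label{lem:round}
Let all $f_m^i$ be $L$-smooth and $\gamma\le\frac1{2nL}$. The following hold for every $x_t$, every cohort and all permutations.
\begin{enumerate}
\item[(a)] If all $f_m^i$ are convex, then for every $z\in\R^d$,
\[
\ip{g_t}{x_t-z}\ge f_{S_t}(x_t)-f_{S_t}(z)+\frac3{8L}\sqn{g_t-\nabla f_{S_t}(z)}-L\gamma^2P_t(z).
\]
\item[(b)] With or without convexity, $\sqn{g_t-\nabla f_{S_t}(x_t)}\le\frac83L^2\gamma^2P_t(x_t)$.
\end{enumerate}
\end{lemma}

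\begin{proof}
Fix $z$ and put
\[
e_m^i=\nabla h_m^i(x_{t,m}^i)-\nabla h_m^i(z),\qquad G=\Avg\sqn{e_m^i},\qquad V=\Avg\sqn{x_t-x_{t,m}^i}.
\]
By Jensen's inequality, $\sqn{g_t-\nabla f_{S_t}(z)}\le G$, so it suffices to prove both claims with $G$ in place of this squared norm. We have
\[
x_t-x_{t,m}^i=\gamma\sum_{j<i}e_m^j+\gamma\sum_{j<i}\nabla h_m^j(z),\qquad
\Big\|\sum_{j<i}e_m^j\Big\|^2\le i\sum_{j<n}\sqn{e_m^j}.
\]
The average of $i$ is less than $n/2$, and hence
\begin{equation}\label{eq:V}
V\le\gamma^2n^2G+2\gamma^2P_t(z)\le\frac G{4L^2}+2\gamma^2P_t(z).
\end{equation}

(a) Subtract \eqref{eq:lower} from \eqref{eq:upper} with $\phi=h_m^i$, $x=x_t$ and $y=x_{t,m}^i$, and average:
\[
f_{S_t}(x_t)-f_{S_t}(z)-\ip{g_t}{x_t-z}\le\frac L2V-\frac G{2L}\overset{\eqref{eq:V}}{\le}L\gamma^2P_t(z)-\frac{3G}{8L}.
\]

(b) For $z=x_t$, smoothness and \eqref{eq:V} give $G\le L^2V\le\frac G4+2L^2\gamma^2P_t(x_t)$.
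\end{proof}

\subsection{Strongly convex and general convex case}

\begin{proof}[Proof of Theorems~\ref{thm:sc} and~\ref{thm:c}]
Expanding the square and splitting $g_t$ around $\nabla f_{S_t}(x_*)$,
\[
\sqn{x_{t+1}-x_*}\le\sqn{x_t-x_*}-2\eta\ip{g_t}{x_t-x_*}+2\eta^2\sqn{g_t-\nabla f_{S_t}(x_*)}+2\eta^2\sqn{\nabla f_{S_t}(x_*)}.
\]
Apply Lemma~\ref{lem:round}(a) with $z=x_*$. Since $2\eta^2\le\frac{3\eta}{4L}$, the terms containing $g_t$ drop out:
\[
\sqn{x_{t+1}-x_*}\le\sqn{x_t-x_*}-2\eta\big(f_{S_t}(x_t)-f_{S_t}(x_*)\big)+2\eta L\gamma^2P_t(x_*)+2\eta^2\sqn{\nabla f_{S_t}(x_*)}.
\]
Under either option $S_t$ is independent of $x_t$, so $\E[f_{S_t}(x_t)-f_{S_t}(x_*)]=\delta_t$. Taking expectations and using \eqref{eq:moments} at $x_*$, where $\nabla f(x_*)=0$, we obtain
\begin{equation}\label{eq:rec}
r_{t+1}\le r_t-2\eta\delta_t+\eta\nu,\qquad\text{where }\ \nu=\gamma^2nL\Sigma_*^2+2\eta p\sigma_*^2.
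\end{equation}

If $f$ is $\mu$-strongly convex, then $2\delta_t\ge\mu r_t$ and $\eta\mu\le\eta L<1$. Thus $r_{t+1}\le(1-\eta\mu)r_t+\eta\nu$, and so $r_T\le(1-\eta\mu)^Tr_0+\nu/\mu$. This is Theorem~\ref{thm:sc}.

In general, summing \eqref{eq:rec} over $t=0,\dots,T$ and dropping $\delta_0,r_{T+1}\ge0$ gives $2\eta\sum_{t=1}^T\delta_t\le r_0+2T\eta\nu$. By Jensen's inequality, $\E f(\hat x_T)-f_*\le\frac{r_0}{2\eta T}+\nu$. This is Theorem~\ref{thm:c}.
\end{proof}

\subsection{General non-convex case}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
Let $\E_t$ denote expectation given $x_t$. With Random-Reshuffling, the cohort and permutations of round $t$ are independent of $x_t$, so \eqref{eq:moments} holds for $\E_t$ at $z=x_t$. Write $g_t=\nabla f_{S_t}(x_t)+e_t$. By \eqref{eq:upper},
\begin{align*}
\E_tf(x_{t+1})-f(x_t)
&\le-\eta\sqn{\nabla f(x_t)}-\eta\,\E_t\ip{\nabla f(x_t)}{e_t}+L\eta^2\E_t\sqn{\nabla f_{S_t}(x_t)}+L\eta^2\E_t\sqn{e_t}\\
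&\le-\left(\tfrac\eta2-L\eta^2\right)\sqn{\nabla f(x_t)}+\left(\tfrac\eta2+L\eta^2\right)\E_t\sqn{e_t}+L\eta^2p\sigma^2(x_t)\\
&\le-\tfrac\eta4\sqn{\nabla f(x_t)}+\tfrac23\eta\gamma^2nL^2\big((n-1)\sigma^2(x_t)+\tau^2(x_t)\big)+L\eta^2p\sigma^2(x_t).
\end{align*}
The second line uses $-2\ip ab\le\sqn a+\sqn b$ and \eqref{eq:moments}. The third uses $L\eta\le\frac14$, Lemma~\ref{lem:round}(b) and \eqref{eq:moments}. By \eqref{eq:grad}, $\E\sigma^2(x_t)\le2L(\delta_t+\Delta_*)$ and $\E\tau^2(x_t)\le2L(\delta_t+\bar\Delta_*)$. Hence $\delta_{t+1}\le A\delta_t-B$ for $0\le t<T$, where
\begin{align*}
A&=1+2L^2\eta^2p+\tfrac43\eta\gamma^2n^2L^3,\\
B&=\tfrac\eta4\min_{0\le t<T}\E\sqn{\nabla f(x_t)}-\tfrac43\eta\gamma^2nL^3D_*^2-2L^2\eta^2p\Delta_* .
\end{align*}
The theorem states that $B\le A^T\delta_0/T$. This is clear if $B\le0$. If $B>0$, then unrolling the recursion and using $A\ge1$ gives $0\le\delta_T\le A^T\delta_0-TB$.
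\end{proof}

\section{Shuffle-Once Without Convexity}\label{app:so}

\begin{proof}[Proof of Proposition~\ref{prop:so}]
We take a function with a long gentle slope, and place on the slope one fixed point of the method for each permutation. Let $M=C=d=1$, $n=3k$ and $0<\gamma\le\frac1{2n}$. Define $c$ by
\begin{equation}\label{eq:c}
1-3c=\frac{k\gamma}{(1-\gamma)^{-k}-1}.
\end{equation}
The denominator is at least $e^{k\gamma}-1\ge k\gamma+\frac12(k\gamma)^2$, so $3c\ge\frac{k\gamma}{2+k\gamma}$. Thus $\frac{\gamma n}{27}\le c<\frac13$. Also, $c\to0$ as $\gamma\to0$ with $n$ fixed.

\emph{The instance.} Assign to the permutations $\pi$ distinct points $a_\pi\in\{4,8,\dots,4\cdot n!\}$, and put $R=4\cdot n!+1$. Let $f$ vanish on $[R+1,\infty)$, with $f'=-c$ on $(-\infty,R]$ and $f'$ rising linearly to $0$ on $[R,R+1]$. Fix a $C^2$ function $\chi$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Set
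\[
q_1(u)=cu-\tfrac12u^2,\qquad q_2(u)=(c-1)u,\qquad q_3(u)=(1-2c)u+\tfrac12u^2 .
\]
Let $s(j,\pi)\in\{1,2,3\}$ indicate which third of $\pi$ contains the index $j$, and define the losses
\[
f^j(x)=f(x)+\sum_\pi\chi(x-a_\pi)\,q_{s(j,\pi)}(x-a_\pi),\qquad j=1,\dots,n.
\]
Their average is $f$, because $q_1+q_2+q_3=0$. The intervals $(a_\pi-2,a_\pi+2)$ are disjoint, and the coefficients of the $q_s$ are bounded by $1$ in absolute value. So there is a constant $L\ge1$, independent of $n$ and $\gamma$, such that each $f^j$ is $L$-smooth and at least $-L$. Take $\gamma\le\frac1{2nL}$, $\eta=\frac1{4L}$ and $x_0=0$. Then $p=f_*=\Delta_*=0$, $D_*^2\le L$ and $\delta_0\le c(R+1)$.

\emph{The iterates.} Start a pass in the order $\pi$ at $a_\pi$, and write $u=x-a_\pi$. For $|u|\le1$, the losses in the three thirds have derivatives $-u$, $-1$ and $u+1-3c$. The first third leaves $u$ at $0$, and the second raises it to $k\gamma\le1$. The last lowers it monotonically to $(1-\gamma)^k(k\gamma+1-3c)-(1-3c)$, which is $0$ by \eqref{eq:c}. Hence $a_\pi$ is a fixed point of the map $x_t\mapsto x_{t+1}$ for the order $\pi$.

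Each local iterate is a Lipschitz function of $x_t$ with constant $(1+\gamma L)^n<2$. So $g_t$ is $2L$-Lipschitz in $x_t$, and the map $x_t\mapsto x_t-\eta g_t$ is increasing. Under Shuffle-Once the same map is applied in every round, and $x_0\le a_\pi$ gives $x_t\le a_\pi\le R$ for all $t$. Whichever permutation is drawn,
\[
|f'(x_t)|^2=c^2\ge\gamma^2n^2/729\qquad\text{for all }t.
\]

\emph{The claimed bound.} Let $\rho=\eta\gamma^2n^2L^3\le1$ and $T=\lceil1/\rho\rceil$, so that $1\le\rho T\le2$. With the original constants, the bound is
\[
\frac{4(1+\frac32\rho)^T}{\eta T}\delta_0+6\gamma^2nL^3D_*^2\le\gamma^2n^2\left(4e^3L^3c(R+1)+\frac{6L^4}n\right).
\]
Choosing first $n$ large and then $\gamma$ small makes the bracket less than $1/729$, so the bound fails.
\end{proof}

\end{document}
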